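# The Value of Immutability for Distributed Detection over Blockchain-aided Internet of Things under Gradual Hacking

Claude

*Autonomous unpublished manuscript*

**Abstract**—The benefit of tamper-proof storage for binary detection over a blockchain-aided Internet of Things (BIoT) is quantified. The devices produce independent and identically distributed (i.i.d.) finite-alphabet data, and they are hacked at i.i.d. times that are independent of the data. An immutable ledger preserves what a device reported before it was hacked, whereas a rewritable ledger does not. We compare the numbers of devices that the two ledgers need for a worst-case error probability of $1/10$, each with its best decision deadline. If the hazard rate of hacking is nondecreasing and $N$ devices suffice with an immutable ledger, then $CN^{3/2}$ devices suffice with a rewritable one, where $C$ is an absolute constant. This limits the damage of any double-spending attack, whatever its hash rate. The exponent $3/2$ is attained with ternary data and a constant hazard rate, and no finite bound holds for general hazard rates. For a constant hazard rate, in a weak-sensor limit, the ratio of the two network sizes converges to an explicit constant, approximately $2.87$.

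## I. Introduction

In a blockchain-aided Internet of Things (BIoT), devices sign their measurements, miners record them in blocks, and decision makers act on the resulting chain. Signatures protect a device until its private key is stolen. After that, only the blockchain protects its earlier reports, since replacing them requires a double-spending attack (DSA).

Jiang and Zhang [1] brought this mechanism into distributed detection. In their model, a random set of devices is under the attacker's control from a given instant on, and a DSA succeeds with a given probability. They obtain a lower bound on the worst-case Kullback–Leibler divergence from a convex relaxation. They also observe that the probability of a device being hacked grows with time, although their analysis fixes this probability and the length of the chain.

Once that growth is taken into account, a network without a secure blockchain has a defense of its own: it can decide early, before many keys are lost. This raises a question about the purpose of the architecture. *How many devices does immutability save, compared with simply choosing the deadline well?*

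### A. Summary of Results and Main Contributions

We consider i.i.d. finite-alphabet data and i.i.d. hacking times that are independent of the data, all with known distributions. Let $N_{\rm imm}$ and $N_{\rm rew}$ be the smallest numbers of devices that achieve a worst-case error probability of $1/10$ with an immutable and a rewritable ledger, respectively. The deadline is optimized separately for each.

1. If the hazard rate of hacking is nondecreasing, then
$$N_{\rm imm}\le N_{\rm rew}\le CN_{\rm imm}^{3/2}$$
(Theorem 1). The constant does not depend on the alphabet, the data distributions, or the hazard rates.
2. The exponent $3/2$ cannot be lowered, even for ternary data and a constant hazard rate (Theorem 2).
3. Without the monotonicity assumption, $N_{\rm imm}$ can be finite while $N_{\rm rew}$ is infinite (Proposition 1).
4. For a constant hazard rate, in the weak-sensor limit specified in Theorem 3, $N_{\rm rew}/N_{\rm imm}$ converges to an explicit constant, approximately $2.87$.

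The main step is Lemma 3. It converts the success of the attacker against each early deadline into a bound that holds for an immutable chain of any length.

### B. Related Work

The success probability of a DSA on a finite chain is derived in [2], and the relaxation approach of [1] is carried over to estimation in [3]. These papers evaluate a given blockchain. They do not compare it with an unprotected ledger whose deadline is optimized. Preserving the records made before a compromise is also the aim of secure logging [4].

For a fixed deadline, the rewritable ledger is Huber's contamination model [5], applied to the whole record of each device. Marano, Matta, and Tong [6] give the corresponding water-filling attack for sensor networks. Further results on Byzantine detection include [7]–[9], where the set of compromised devices does not grow during the observation period.

Lemma 2 below is obtained by iterating Huber's construction, and we use it only as a tool. The general theory of least favorable pairs is due to Huber and Strassen [10]. The recursion in that lemma has the form of the dynamic program for sequential testing with a random deadline [11]. Lemma 1 is an instance of the integral representation of divergences [12].

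The closest comparison theorems known to us are those of Vallinayagam, Pensia, and Jog [13]. They relate the sample complexities of three classical contamination models after rescaling the contamination level. They also show, with ternary distributions, that a small change of this level can have a polynomial effect. Our extremal example has a similar near-threshold character. The comparison here keeps the hacking process unchanged and concerns the order in time of the corrupted data, which their models do not describe.

Section II specifies the models. Section III states the results, Section IV evaluates them, and Section V concludes. The longer proofs are in the appendices.

## II. Blockchain-aided IoT Network and Adversary Models

### A. Detection Network Model

There are $N$ devices. In interval $l$, device $j$ produces a symbol $u_{j,l}$ from a finite alphabet $\mathcal K$. As in [1], the symbols are i.i.d. over $j$ and $l$, with a strictly positive probability mass function (PMF) $p$ under $\mathcal H_1$ and $q$ under $\mathcal H_0$.

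The $l$-th block holds one signed report $\hat u_{j,l}$ from each device. The deadline $L\ge1$ is chosen in advance. At the end of interval $L$, a decision is made from the $NL$ stored reports alone.

### B. Adversary Model

*1) Attacks against IoT Devices:* The attacker holds the key of device $j$ from interval $\tau_j\in\{1,2,\dots,\infty\}$ on. The $\tau_j$ are i.i.d., independent of the data and the hypothesis, and hidden from the decision maker. Their distribution is known and is specified by hazard rates $\lambda_l\in[0,1]$:
$$s_l\triangleq1-\lambda_l,\qquad S_l\triangleq\Pr\{\tau_j>l\}=s_1\cdots s_l,\qquad S_0\triangleq 1.$$

*2) Attacks against Blockchain:* We consider the two extreme outcomes of a DSA.

* With an **immutable ledger**, $\hat u_{j,l}=u_{j,l}$ whenever $l<\tau_j$.
* With a **rewritable ledger**, $\hat u_{j,l}=u_{j,l}$ whenever $\tau_j>L$.

The attacker chooses all other reports. It may use the true hypothesis, all the data, all the hacking times, and randomization.

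The *minimax error* is the average of the false alarm and miss probabilities, maximized over attacks and then minimized over decision rules. For the respective ledgers, $N_{\rm imm}$ and $N_{\rm rew}$ denote the least $N$ for which some $L$ gives a minimax error of at most $1/10$. The value is $\infty$ if no such $N$ exists.

**Assumption 1.** The hazard rates satisfy $\lambda_1\le\lambda_2\le\cdots$ and are not all zero.

Guessing passwords independently at a fixed speed gives a constant hazard rate. An exhaustive search at a fixed speed for a uniformly chosen password gives an increasing one. An initial period without attacks is also allowed.

## III. Optimal Attacks and the Value of Immutability

### A. Reduction to Functions of One Variable

Let $P,Q$ be strictly positive PMFs on a finite set. Write $Z=\ln(P/Q)$, let $d(P,Q)$ be the total variation distance, and let $H(P,Q)=1-\sum\sqrt{PQ}$.

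We use the following standard facts [14, Sec. 2.4]. Both $d$ and $H$ are subadditive over products. Moreover, if $P_e$ is the equal-prior Bayes error for $N$ i.i.d. observations, then
$$H\le d\le\sqrt{2H},\qquad \tfrac14(1-H)^{2N}\le P_e\le\tfrac12(1-H)^N. \tag{1}$$

Put $m(y)\triangleq e^{|y|/2}$. The *profile* of $(P,Q)$ is
$$V(y)\triangleq\sum\max\{e^{y/2}P,\,e^{-y/2}Q\}=\sum\sqrt{PQ}\;m(y+Z).$$
Define also
$$(Tf)(y)\triangleq\sum_{u\in\mathcal K}\sqrt{p_uq_u}\,f\big(y+\ln(p_u/q_u)\big).$$
The operator $T$ preserves order, commutes with convolution, and satisfies $T1\le1$. Integrals without limits are over $\mathbb R$, and $f^\pm=\max\{\pm f,0\}$.

**Lemma 1.** Let $V$ be the profile of $(P,Q)$.

(a) On each of the half-lines $y\ge0$ and $y\le0$, the function $V-m$ is nonnegative and convex, and both $V-m$ and $m(V-m)$ are nonincreasing in $|y|$.

(b) $V(0)=1+d(P,Q)$ and $\int(V-m)=4H(P,Q)$.

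(c) $V=m$ outside $[-R,R]$ if and only if $\max|Z|\le R$.

(d) The profile of $(p\otimes P,q\otimes Q)$ is $TV$.

*Proof:* For $y\ge0$,
$$V(y)-m(y)=\sum2\sqrt{PQ}\,\sinh\frac{(-Z-y)^+}{2}=e^{-y/2}\sum(Q-e^yP)^+.$$
For $y\le0$, the same holds with $P,Q$ exchanged and $y$ replaced by $|y|$. This gives (a), (c), and the value of $V(0)$. Integration gives $4\sum\sqrt{PQ}\,(\cosh(Z/2)-1)=4H$. Part (d) holds because log-likelihood ratios add. ∎

In particular, $T^nm$ is the profile of the product pair $(p^n,q^n)$. We write $d_n\triangleq d(p^n,q^n)$.

**Lemma 2.** Fix $L$ and arbitrary hazard rates, and set
$$V_{L+1}=m,\qquad V_l=\max\{m,\;s_lTV_{l+1}\},\quad l=L,\dots,1. \tag{2}$$
Then $V_1$ is the profile of a pair $(P_1,Q_1)$ on $\mathcal K^L$ with the following property. For every $N$, the minimax error of the immutable ledger equals the Bayes error between $P_1^N$ and $Q_1^N$. The attacker can produce these distributions with each device using only the hypothesis, its own hacking time, and local randomness.

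*Proof:* See Appendix A. ∎

The rewritable ledger coincides with an immutable one whose survival ratios are $(S_L,1,\dots,1)$. Its profile is therefore $m+G_L^+$, where
$$G_L\triangleq S_LT^Lm-m=S_L(T^Lm-m)-(1-S_L)m.$$
By Lemma 1,
$$\max_yG_L(y)=G_L(0)=S_L(1+d_L)-1. \tag{3}$$

The guaranteed information per device under the two ledgers is measured by
$$I_L\triangleq\tfrac14\int(V_1-m),\qquad J_L\triangleq\tfrac14\int G_L^+,\qquad I\triangleq\sup_LI_L,\qquad J\triangleq\sup_LJ_L .$$
By (2), $V_1$ is nondecreasing in $L$ and $V_1\ge S_LT^Lm$. Hence $J\le I\le1$. From (1), we obtain
$$\frac{0.3}{I}\le N_{\rm imm}\le\frac5I,\qquad \frac{0.3}{J}\le N_{\rm rew}\le\frac5J. \tag{4}$$
The lower bounds use $(1-H)^{2N}\ge1-2NH$. The upper bounds use a deadline that attains at least half of the supremum.

### B. The Three-Halves Law

**Theorem 1.** There are absolute constants $C_0,C$ such that, for all $\mathcal K,p,q$ and all hazard rates satisfying Assumption 1,
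$$J\le I\le C_0J^{2/3}\qquad\text{and}\qquad N_{\rm imm}\le N_{\rm rew}\le CN_{\rm imm}^{3/2}.$$

*Proof:* See Appendix C. ∎

The proof rests on the next lemma. If no early deadline is informative, the lemma provides a function that the recursion (2) cannot exceed.

**Lemma 3.** Let $0<\lambda<1$, $s=1-\lambda$, and $g_n=s^nT^nm-m$. Let $0<r\le1/50$, $0<t\le r/25$, and $M=\lfloor t/\lambda\rfloor+1$. Suppose that
$$\int g_n^+\le\frac{tr^2}{10},\qquad n=1,\dots,M. \tag{5}$$
Then, with $R=50r$, the function $W_R(y)\triangleq m(y)+\frac R2e^{-|y|/R}$ satisfies $sTW_R\le W_R$.

*Proof:* See Appendix B. ∎

Theorem 1 also covers the ledgers between the two extremes, such as a chain exposed to DSAs of arbitrary depths and success probabilities.

**Corollary 1.** Let Assumption 1 hold. Consider any ledger that accepts arbitrary reports from hacked devices and correctly stores all reports of the devices not hacked by the deadline. The least number of devices that it needs, with its best deadline, lies between $N_{\rm imm}$ and $CN_{\rm imm}^{3/2}$.

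*Proof:* The attack of Lemma 2 is available against such a ledger. Conversely, every attack against it is admissible for the rewritable ledger. ∎

The next result shows that the polynomial gap does occur.

**Theorem 2.** For $0<\epsilon\le1/2$, let
$$p=\Big(\frac{3\epsilon}4,\,1-\epsilon,\,\frac\epsilon4\Big),\qquad q=\Big(\frac\epsilon4,\,1-\epsilon,\,\frac{3\epsilon}4\Big), \tag{6}$$
and let $\lambda_l=\mu/(1+\mu)$ for all $l$, where $\mu=\epsilon(1-\epsilon)/2$. Then $I\ge\epsilon^2/18$ and $J\le5\epsilon^3/4$. Moreover,
$$\epsilon^{-2}\le N_{\rm imm}\le90\,\epsilon^{-2},\qquad N_{\rm rew}\ge\tfrac15\,\epsilon^{-3}.$$
Hence neither exponent in Theorem 1 can be improved.

*Proof:* See Appendix D. ∎

In this example, a device raises rare alarms at a rate that barely compensates for the hacking. An immutable ledger preserves the first alarm of each device if it precedes the hacking. With a rewritable ledger, the device must also survive from that alarm to the deadline. The deadline must then be so early that only a fraction $O(\epsilon)$ of the devices have raised an alarm.

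**Proposition 1.** There are ternary $p,q$ and hazard rates violating Assumption 1 for which $N_{\rm imm}<\infty$ and $N_{\rm rew}=\infty$.

*Proof:* Take (6) with $\epsilon=1/2$, and let $S_l=1/(1+d_l)$, which is nonincreasing. By (3), $J=0$. Since $d_1=1/4$ and $d_2=3/8$, we have $s_1=4/5$ and $s_2=10/11$. For $L=2$, (2) gives $V_2\ge m$ and $V_2(0)\ge s_2(1+d_1)=25/22$. Therefore
$$V_1(0)\ge\frac45\Big(\frac38+\frac12\cdot\frac{25}{22}+\frac38\Big)=\frac{58}{55}>1.$$
Thus $I>0$, and (4) applies. ∎

**Remark 1.** Suppose that all hacking takes effect at one instant, as in [1]. Then $S_l=1$ for $l\le L_0$ and $S_l=1-\alpha$ afterwards. For $0<\alpha<1$ this violates Assumption 1, but the comparison is elementary. For $L>L_0$, (2) gives $V_1=T^{L_0}\max\{m,(1-\alpha)T^{L-L_0}m\}$. Subadditivity of $H$ and $T^{L-L_0}m\le T^Lm$ yield $I_L\le J_{L_0}+J_L$, so $I\le2J$. A polynomial gain therefore requires hacking that is spread over time.

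### C. Weak Sensors

Let $\xi$ be a standard normal variable, and define
$$\psi(\kappa)\triangleq\mathbb E(\xi-\kappa)^+,\qquad \gamma\triangleq\max_{\kappa\ge0}\;\psi(\kappa)^2\,\mathbb E\min\{\xi^2,\kappa^2\}. \tag{7}$$

**Theorem 3.** Consider a sequence of problems, each with $p\ne q$ and a constant hazard rate $\lambda\in(0,1)$. Put
$$x\triangleq\frac{(1-\lambda)H(p,q)}{\lambda},\qquad\Delta\triangleq\max_u|\ln(p_u/q_u)|.$$
If $x\to0$ and $\Delta/x\to0$, then
$$\frac I{x^2}\to\frac16,\qquad\frac J{x^2}\to8\gamma,\qquad\frac{N_{\rm rew}}{N_{\rm imm}}\to\frac1{48\gamma}.$$

*Proof:* See Appendix E. ∎

## IV. Numerical Results

The following values are evaluations of the formulas in this paper. For the family of Theorem 2, Appendix D gives $I$ exactly and bounds $J$ in (12).

| $\epsilon$ | $I$ | upper bound on $J$ | lower bound on $I/J$ |
|---|---|---|---|
| $10^{-1}$ | $5.95\times10^{-4}$ | $3.86\times10^{-4}$ | $1.5$ |
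| $10^{-2}$ | $5.59\times10^{-6}$ | $3.38\times10^{-7}$ | $16$ |
| $10^{-3}$ | $5.56\times10^{-8}$ | $3.34\times10^{-10}$ | $166$ |

Numerically, the maximum in (7) is attained near $\kappa=0.52$, with $\gamma\approx0.00726$. The limit in Theorem 3 is thus approximately $2.87$. In that regime, immutability saves about $65\%$ of the devices.

## V. Conclusion

For independent hacking times with a nondecreasing hazard rate, immutability can reduce the required network size from order $N^{3/2}$ to $N$, and by no more, provided that the deadline is optimized. For a constant hazard rate, the saving is a fixed factor in the weak-sensor limit. For general hazard rates, it can be infinite.

The constants in our proof of Theorem 1 are large and have not been optimized. Unknown hazard rates and hacking that depends on the reported data are not covered.

## Appendix A: Proof of Lemma 2

We construct pairs $(P_l,Q_l)$ for the reports $l,\dots,L$ by backward induction. The starting point is the trivial pair on the empty string, whose profile is $m$.

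Given $(P_{l+1},Q_{l+1})$, let $P'=p\otimes P_{l+1}$, $Q'=q\otimes Q_{l+1}$, and
$$\tilde s=\max\{s_l,\;1/(1+d(P',Q'))\}.$$
The continuous function $a\mapsto\sum\max\{Q',e^{-a}P'\}$ equals $1+d(P',Q')$ at zero and equals $1$ for large $a$. The same is true with $P',Q'$ exchanged. Hence there are $a_l,b_l\ge0$ for which
$$P_l=\tilde s\max\{P',e^{-b_l}Q'\},\qquad Q_l=\tilde s\max\{Q',e^{-a_l}P'\} \tag{8}$$
are PMFs. If $\tilde s>s_l$, we take $a_l=b_l=0$. This is Huber's construction [5]. The log-likelihood ratio $Z_l=\ln(P_l/Q_l)$ equals $\ln(p_{\hat u_l}/q_{\hat u_l})+Z_{l+1}$ clipped to $[-b_l,a_l]$.

*The profile.* If $\tilde s>s_l$, then $P_l=Q_l$, and the profile is
$$m\ge s_l(1+d(P',Q'))\,m\ge s_lTV_{l+1}.$$
Now let $\tilde s=s_l$. For $y\in[-a_l,b_l]$, substituting (8) shows that the profile is $s_lTV_{l+1}(y)$, and like every profile it is at least $m(y)$. For $y\ge b_l$, we have $y+Z_l\ge0$, so the profile is $m(y)$, while
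$$s_lTV_{l+1}(y)=e^{y/2}s_l\sum\max\{P',e^{-y}Q'\}\le m(y).$$
The case $y\le-a_l$ is symmetric. This proves that the profiles obey (2).

*The attack.* The measure $Q_l-s_lQ'$ is nonnegative, has mass $\lambda_l$, and is supported on $\{Z_l=a_l\}$. Under $\mathcal H_0$, let a device with $\tau_j=l\le L$ draw its reports $l,\dots,L$ from this measure, normalized. By backward induction, its whole record has distribution $Q_1$. The records are independent across devices.

Given the authentic reports before $\tau_j\le L$, the statistic $Z_1$ of device $j$ is a nondecreasing function of $Z_{\tau_j}$. Every attack has $Z_{\tau_j}\le a_{\tau_j}$, and ours gives equality. Our attack therefore maximizes the sum of the $N$ statistics for every realization of the data and the hacking times. The symmetric attack under $\mathcal H_1$ produces $P_1^N$ and minimizes this sum.

Consequently, the rule that compares the sum with zero has its largest errors under these attacks. It is also the Bayes rule against them. Its Bayes error is thus the minimax error. ∎

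## Appendix B: Proof of Lemma 3

Write $g=g_1=k-\lambda m$, where $k=s(Tm-m)$. By Lemma 1, on each half-line $k$ is convex, and both $k$ and $g$ are nonincreasing in $|y|$. Note that $t\le1/1250$.

**Claim 1.** $g(r)<0$ and $g(-r)<0$.

*Proof of Claim 1:* By symmetry, it suffices to treat $-r$. For $y\le0$,
$$g_n(y)=m(y)\,s^n\Big[\max_{E\subseteq\mathcal K^n}\big(e^yp^n(E)-q^n(E)\big)-(s^{-n}-1)\Big]. \tag{9}$$
Suppose that $g(-r)\ge0$, and put $\mu=\lambda/s$. Then there is a set $E_1\subseteq\mathcal K$ whose probabilities $\pi=p(E_1)$ and $\chi=q(E_1)$ satisfy $\chi+\mu\le e^{-r}\pi$. In particular, $\lambda\le\mu\le\pi\le1$.

Take $n=\lfloor t/\pi\rfloor+1\le M$, so that $(n-1)\pi\le t<n\pi$. Let $E$ be the event that at least one of $n$ symbols lies in $E_1$. Then
$$p^n(E)\ge n\pi(1-\pi)^{n-1}\ge n\pi(1-t),\qquad q^n(E)\le n\chi.$$
Since $s^{-1}=1+\mu$, we also have $s^{-n}-1\le n\mu e^t$ and $s^n\ge e^{-t}/2$.

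For $y\in[-r/2,0]$, the bracket in (9) is therefore at least
$$n\pi\big[e^{-r/2}(1-t)-e^{t-r}\big]\ge t\big[(1-0.54r)-(1-0.95r)\big]=0.41\,tr.$$
Thus $g_n>tr/5$ on an interval of length $r/2$, contrary to (5). ∎

It follows that $g^+$ is supported in $[-r,r]$. Define
$$A\triangleq\int g^+,\qquad B\triangleq\max\{-g(R),-g(-R)\}>0.$$

**Claim 2.** We have $\lambda\le2B/(49r)$, and for every $y$,
$$g(y)\ge-B\Big[1+\frac{4(m(y)-1)}{49r}\Big].$$

*Proof of Claim 2:* By Claim 1,
$$0\le k(r)-k(R)\le B-\lambda\big(m(R)-m(r)\big).$$
Since $m(R)-m(r)\ge49r/2$, the bound on $\lambda$ follows.

For $|y|\le R$, monotonicity gives $g(y)\ge-B$. For $y>R$, convexity gives $k(y)\ge k(R)-B(y-R)/(49r)$. Hence
$$g(y)\ge-B-\frac{By}{49r}-\lambda\big(m(y)-1\big).$$
Now use $y\le2(m(y)-1)$ and the bound on $\lambda$. The case $y<-R$ is the same. ∎

**Claim 3.** $BR\ge3A$.

*Proof of Claim 3:* Suppose that $BR<3A$. Then $4rB<0.24A$, and Claim 2 gives $\lambda<A/(400r^2)$. We show that the positive part of $g$ accumulates over $M$ intervals. Let
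$$F(v)\triangleq\int_{-2r}^{2r}g(v+y)\,dy.$$

The contribution of $g^+$ to $F(v)$ equals $A$ when $|v|\le r$, and it is always nonnegative. It is therefore at least
$$A(1-|v|/r)\ge A\big[1-2(m(v)-1)/r\big].$$
For $|y|\le2r$, we have $m(v+y)-1\le e^rm(v)-1\le1.03\,(m(v)-1+r)$. By Claim 2, the integral of $g^-$ over the same window is at most $0.24A\,[1.1+0.1(m(v)-1)/r]$. Together these bounds give
$$F(v)\ge A\Big[\frac12-\frac{3(m(v)-1)}r\Big]\qquad\text{for all }v. \tag{10}$$

Next, let $0\le n<M$, so that $s^n\ge1-n\lambda\ge1-t$. By Lemma 2, $m+g_n^+$ is a profile, where $g_0=0$. Lemma 1(b), (1), and (5) then yield
$$s^n(1+d_n)-1=g_n(0)\le\sqrt{tr^2/20}\le r/100.$$
Hence $d_n\le0.06r$. Moreover, $(T^nm)(0)=1+d_n$ and $T^n1=1-H(p^n,q^n)\ge1-d_n$. Applying $T^n$ to (10) gives
$$(T^nF)(0)\ge A\Big[\frac{1-d_n}2-\frac{6d_n}r\Big]\ge\frac A8.$$

Finally, $g_M=\sum_{n=0}^{M-1}s^nT^ng$ by telescoping, so
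$$\int g_M^+\ge\int_{-2r}^{2r}g_M=\sum_{n=0}^{M-1}s^n(T^nF)(0)\ge\frac t\lambda(1-t)\frac A8>40\,tr^2.$$
This contradicts (5). ∎

To finish the proof, let
$$\rho_R(y)\triangleq\frac{1-R^2/4}{2R}\,e^{-|y|/R}.$$
Since $R\le1$, the convolution $m*\rho_R$ converges, and direct integration gives $m*\rho_R=W_R$. Therefore $sTW_R-W_R=g*\rho_R$.

On at least one of the half-lines $y\ge R$ and $y\le-R$, we have $g\le-B$. The triangle inequality then gives, for every $v$,
$$\int g(y)\,e^{-|v-y|/R}\,dy\le e^{-|v|/R}\Big(Ae^{r/R}-\frac{BR}e\Big).$$
The right side is nonpositive by Claim 3, because $e^{1.02}<3$. ∎

## Appendix C: Proof of Theorem 1

Fix $J'>J$ and put $R_0=500\,J'^{1/3}$. We show that $I$ is at most an absolute constant times $R_0^2$. This is immediate if $R_0>1$, so assume that $R_0\le1$.

*Step 1: a bound at each scale.* For $R\in[R_0,1]$, set
$$r=\frac R{50},\qquad t=\frac{40J'}{r^2}=\frac{R_0^3}{1250R^2}\le\frac r{25}.$$
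Assumption 1 implies $S_l\to0$. Let $n\ge0$ be the largest integer with $S_n\ge1-t$, and put $\lambda=\lambda_{n+1}$ and $s=1-\lambda$. By monotonicity of the hazard rates,
$$t<1-S_{n+1}\le(n+1)\lambda.$$
Thus $\lambda>0$ and $M=\lfloor t/\lambda\rfloor+1\le n+1$.

For $1\le i\le M$, monotonicity also gives $s^i\le S_i$. Hence
$$\int(s^iT^im-m)^+\le4J_i\le4J'=\frac{tr^2}{10}.$$
Lemma 3 now gives $sTW_R\le W_R$ if $\lambda<1$, and this inequality is trivial if $\lambda=1$.

Let $L>n$. Since $s_l\le s$ for $l>n$, backward induction in (2) gives $V_{n+1}\le W_R$. For $l\le n$, we use $V_l\le TV_{l+1}$, which holds because $TV_{l+1}\ge Tm\ge m$. Thus $V_1\le T^nW_R$. As $V_1$ is nondecreasing in $L$, this bound holds for every $L$.

Since $\rho_R\le1/(2R)$,
$$S_nT^nW_R=W_R+G_n*\rho_R\le W_R+\frac{2J}R\le W_R+t,$$
where $G_0=0$. For $|y|\le1$ we have $W_R(y)<2.2$, and so $V_1\le(W_R+t)/(1-t)\le W_R+4t$ there. Writing $X=V_1-m$, we conclude that
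$$X(y)\le\frac R2e^{-|y|/R}+\frac{R_0^3}{R^2},\qquad|y|\le1,\quad R_0\le R\le1. \tag{11}$$

*Step 2: integration over scales.* For $|y|\le1$, put $\zeta=\max\{1,|y|/R_0\}$ and choose $R=R_0\zeta^{3/4}\in[R_0,1]$. Then (11) gives
$$X(y)\le C_1R_0\,\zeta^{-3/2},\qquad C_1\triangleq\frac32+\frac12\sup_{w\ge1}w^{9/4}e^{-w^{1/4}}<\infty.$$
Hence $\int_{-1}^1X\le6C_1R_0^2$ and $X(\pm1)\le C_1R_0^2$.

By Lemma 1(a), $X(\pm y)\le X(\pm1)e^{-(y-1)/2}$ for $y\ge1$. The two tails therefore contribute at most $4C_1R_0^2$. Thus $4I_L\le10C_1R_0^2$ for every $L$.

Letting $J'\downarrow J$ proves $I\le C_0J^{2/3}$. The upper bound on $N_{\rm rew}$ follows from (4). Finally, $N_{\rm imm}\le N_{\rm rew}$ because the rewritable ledger admits every attack that the immutable one does. ∎

## Appendix D: Proof of Theorem 2

Here $s=1/(1+\mu)$. Put
$$\delta=\frac\epsilon{3-\epsilon},\qquad h=\ln\frac{1+\delta}{1-\delta}=\ln\frac3{3-2\epsilon}.$$
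Then $h\le\epsilon$ and $2h\le\ln3$. Let $V^*$ be the profile of $P^*=(\frac{1+\delta}2,\frac{1-\delta}2)$ and $Q^*=(\frac{1-\delta}2,\frac{1+\delta}2)$. By normalization, every pair whose log-likelihood ratio takes only the values $\pm h$ has this profile.

*The immutable ledger.* Apply the step (8) to $P'=p\otimes P^*$ and $Q'=q\otimes Q^*$. On the three symbols of $\mathcal K$, the ratio $\ln(P'/Q')$ is respectively at least $h$, equal to $\pm h$, and at most $-h$. Thus
$$\sum\max\{Q',e^{-h}P'\}=1+\frac{3\epsilon}4e^{-h}-\frac\epsilon4=1+\mu=\frac1s.$$
By symmetry, both clipping levels can be taken equal to $h$. The clipped ratio again takes only the values $\pm h$, so $V^*=\max\{m,sTV^*\}$.

The map $f\mapsto\max\{m,sTf\}$ preserves order and contracts uniform distances by the factor $s$. Hence $V_1\uparrow V^*$ as $L\to\infty$, and
$$I=H(P^*,Q^*)=1-\sqrt{1-\delta^2}\in\big[\epsilon^2/18,\;0.16\,\epsilon^2\big].$$

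*The rewritable ledger.* Since $G_L\le V^*-m$, the function $G_L^+$ vanishes outside $[-h,h]$. We have $d_L\le Ld_1=L\epsilon/2$ and $\epsilon/2-\mu=\epsilon^2/2$. With $n=L-1$, (3) gives
$$G_L^+\le\Big[1+\frac{L\epsilon}2-(1+\mu)^L\Big]^+\le\Big[\frac{\epsilon^2}2+\frac{n\epsilon^2}2-\frac{n^2\mu^2}2\Big]^+\le\frac{\epsilon^2}2+\frac{\epsilon^4}{8\mu^2}.$$
Consequently,
$$J\le\frac{h\epsilon^2}4\Big(1+\frac1{(1-\epsilon)^2}\Big)\le\frac54\,\epsilon^3. \tag{12}$$
The bounds on the numbers of devices follow from (4). ∎

## Appendix E: Proof of Theorem 3

For any sequence of pairs $(P,Q)$ with $\max|Z|\to0$, Taylor expansion of the identities $H=\sum\sqrt{PQ}\,(\cosh(Z/2)-1)$ and $\mathbb E_PZ=\mathbb E_P(Z+e^{-Z}-1)$ gives
$$\mathbb E_PZ\sim4H,\qquad\mathbb E_QZ\sim-4H,\qquad\operatorname{Var}_PZ\sim\operatorname{Var}_QZ\sim8H. \tag{13}$$
From now on, write $H=H(p,q)$ and $s=1-\lambda$. Since $H\le\cosh(\Delta/2)-1$, we have $H=o(x^2)$ and $\lambda\to0$.

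*The immutable ledger.* Let $\beta_R=\mathbf 1_{[-R,R]}/(4\sinh(R/2))$. Direct integration gives
$$U_R\triangleq m*\beta_R=m+\frac{\cosh\big((R-|y|)^+/2\big)-1}{\sinh(R/2)},$$
and $\int(U_R-m)\sim R^2/6$ as $R\to0$.

As in Appendix B, write $g=sTm-m=k-\lambda m$. The sign of $(sTU_R-U_R)(y)$ is that of $\int_{y-R}^{y+R}g$. By Lemma 1, $k$ is nonnegative, vanishes outside $[-\Delta,\Delta]$, and has integral $4sH=4\lambda x$.

For $R=2x$, every such integral of $g$ is at most $4\lambda x-2R\lambda=0$. Hence $V_1\le U_{2x}$ for all $L$. The increasing limit $V$ of $V_1$ satisfies $V=\max\{m,sTV\}$ and $4I=\int(V-m)$. In particular, $I\le(1+o(1))x^2/6$.

Now take $R=2xe^{-2x}$, which eventually exceeds $\Delta$. For $|y|\le R-\Delta$, the integral of $g$ is at least $4\lambda x-2R\lambda e^R\ge0$, so $U_R-V\le sT(U_R-V)$ there. For all other $y$,
$$U_R-V\le U_R-m\le\eta\triangleq\frac{\cosh(\Delta/2)-1}{\sinh(R/2)}=o(x).$$
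The finite number $D=\sup(U_R-V)^+$ thus satisfies $D\le\max\{sD,\eta\}$, which forces $D\le\eta$. Therefore $4I\ge\int(U_R-m)-2R\eta$, and $I/x^2\to1/6$.

*The rewritable ledger.* Take any sequence of deadlines, and pass to a subsequence on which $\theta_L\triangleq LH/x^2$ tends to some $\theta\in[0,\infty]$. Every $\theta\in(0,\infty)$ can be realized along the full sequence, because $H/x^2\to0$. Note that
$$\lambda L=s\theta_Lx,\qquad d_L\le\sqrt{2\theta_L}\,x,\qquad J_L\le LH=\theta_Lx^2.$$
If $\theta=0$, then $J_L/x^2\to0$. If $\theta=\infty$, then $G_L\le e^{-\lambda L+d_L}-1<0$ eventually, by (3).

Let $0<\theta<\infty$ and $\sigma=\sqrt{8\theta}$, and let $Z=\ln(p^L/q^L)$. By (13), $\Delta=o(x)$, and Lindeberg's theorem, $Z/x$ converges in distribution to $\sigma\xi$ under $p^L$, with bounded second moments. For $z\ge0$, (9) reads
$$\frac{G_L(-xz)}{m(xz)}=s^L\,\mathbb E_{p^L}\big(e^{-xz}-e^{-Z}\big)^+-(1-s^L).$$
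The variable inside the expectation is at most $Z^+$, so after division by $x$ it is uniformly integrable. Hence
$$G_L(-xz)/x\to\sigma\psi(z/\sigma)-\sigma^2/8.$$
By symmetry, $G_L(xz)/x$ has the same limit.

Since $G_L^+\le U_{2x}-m$, the functions $z\mapsto G_L^+(\pm xz)/x$ are uniformly bounded and vanish for $z>2$. Dominated convergence gives
$$\frac{J_L}{x^2}\to\frac{\sigma^2}2\int_0^\infty\Big(\psi(w)-\frac\sigma8\Big)^+dw.$$
This limit is zero if $\sigma\ge8\psi(0)$. Otherwise $\sigma=8\psi(\kappa)$ for a unique $\kappa>0$, and integration by parts shows that the limit is
$$32\,\psi(\kappa)^2\int_0^\kappa w\Pr\{\xi>w\}\,dw=8\,\psi(\kappa)^2\,\mathbb E\min\{\xi^2,\kappa^2\}.$$
Maximizing over $\theta$ proves $J/x^2\to8\gamma$.

*The numbers of devices.* For either ledger and any deadline, the pair of Lemma 2 has profile at most $U_{2x}$. By Lemma 1(c), its log-likelihood ratio is bounded by $2x\to0$. Suppose that $NH(P_1,Q_1)\to\omega\in[0,\infty)$. Then the minimax error tends to $\Pr\{\xi>\sqrt{2\omega}\}$. This follows from (13) and Lindeberg's theorem if $\omega>0$, and from $d(P_1^N,Q_1^N)\le\sqrt{2NH(P_1,Q_1)}$ if $\omega=0$.

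This limit is strictly decreasing in $\omega$ and equals $1/10$ at a unique $\omega_0>0$. Deadlines that nearly attain the suprema $I$ and $J$ achieve the target error whenever $NI$ or $NJ$, respectively, tends to a value above $\omega_0$. No deadline achieves it for a value below $\omega_0$. Hence $N_{\rm imm}I\to\omega_0$ and $N_{\rm rew}J\to\omega_0$, and
$$\frac{N_{\rm rew}}{N_{\rm imm}}\sim\frac IJ\to\frac1{48\gamma}.\qquad∎$$
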